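# How often can the activation period reverse the consensus of a switching network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider opinion dynamics on a two-layer multiplex network with reciprocal links and equal-neighbor weights, in which layer 1 acts at every step and layer 2 joins it once every $k$ steps. Under connectivity and odd-cycle assumptions, the opinions reach a consensus that depends on $k$. We ask how erratic this dependence can be. Since even and odd periods can disagree for a simple reason, we compare periods of the same parity. Under the same assumptions, we prove that the largest number of times the consensus of at most $n$ agents can swing between $1/3$ and $2/3$, as $k$ increases, is $n^{4/9}$ up to a factor $O(\ln^5 n)$. For the lower bound, we realize any prescribed sequence of binary outcomes on the periods $K<k\le 2K$, to any fixed accuracy, with $O(K^{9/4})$ agents. For the upper bound, we show that the consensus weights satisfy $\sum_k\|\pi_{k+2}-\pi_k\|_1=O(n^{4/9}\ln^5 n)$, whether or not layer 1 is connected.

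## 1. Introduction

People exchange opinions through several channels, and they use some channels much more often than others. Talebi [1] models this by a coordination game on two layers, the second of which is activated with period $k$. The agents reach a consensus for every $k$, but its value changes with $k$. Whoever fixes the calendar of meetings therefore influences the outcome, without altering any link or initial opinion.

It is natural to ask how far this influence goes. Can one network favor an opinion at one period, the opposite opinion at a longer period, the first opinion again at a still longer one, and so on? When layer 1 is connected, the estimates of [1] and standard mixing bounds show that such reversals stop after $O(n^3\ln n)$ periods. They say little about earlier periods, where the consensus can be decided by a competition between exponentially unlikely events.

We make three contributions, all for the model and assumptions of [1], which are recalled in Section 3.

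(i) We construct networks with $O(K^{9/4})$ agents whose consensus follows any prescribed binary pattern, to a fixed accuracy, on the periods $K<k\le2K$ (Theorem 1).

(ii) We prove that in every network the consensus weights have total variation $O(n^{4/9}\ln^5n)$ along the periods of each parity (Theorem 2).

(iii) We conclude that the largest number of reversals among periods of one parity is $n^{4/9+o(1)}$, and that the exponent $9/4$ in (i) is optimal (Corollary 1).

Section 2 reviews earlier work, and Section 3 describes the model. Section 4 contains the construction, Section 5 proves the upper bound, and Section 6 concludes.

## 2. Related Work

The closest work is [1], which extends the single-layer game of Ghaderi and Srikant [2]. It identifies the limit of the consensus weights as $k\to\infty$ and gives a five-agent example in which the consensus value is not monotone in $k$. Shiu and Naghizadeh [3] study a related model that alternates between layers. They prove geometric convergence in $k$ and show by example that the weights need not lie between those of the two layers. Neither work counts reversals.

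Avin, Koucký and Lotker [4] and Olshevsky and Tsitsiklis [5] showed that changing degrees can give a walk on undirected graphs a drift, and hence exponential time scales. Our construction uses such a drift. It also uses a path with strong killing, which can essentially be crossed only without backtracking. Sağlam [6] used such a path to show that discrete heat kernels need not be log-convex in time.

Sağlam also proved a monotonicity theorem, which we use, and a form of log-convexity that loses a constant factor at each step. Our problem requires a loss that tends to zero and can be summed over the edges of a spanning tree (Lemmas 3 and 5). The other ingredients are loop erasure [7], which Norris, Peres and Zhai [8] applied to the spread of hitting times, extraction of Bernoulli parts [9], the Green metric [10], and Nummelin's splitting [11].

To our knowledge, the number of reversals has not been studied before.

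## 3. The multiplex network

### 3.1. The adjacency matrices

The agents form the set $\mathcal V=\{1,\dots,n\}$, $n\ge2$. Agent $i$ has a nonempty set $\delta_{i\alpha}$ of neighbors in layer $\alpha\in\{1,2\}$. Self-loops are allowed, and an agent with no other neighbor in a layer has a self-loop there. Row $i$ of $\mathcal A_\alpha$ is the uniform distribution on $\delta_{i\alpha}$. We write $A=\mathcal A_1$.

When both layers are active, the agents use a matrix $B$. Its row $i$ is $\frac12([\mathcal A_1]_i+[\mathcal A_2]_i)$, unless $\delta_{i\alpha}=\{i\}$ in one layer, in which case it is the row of the other layer. In particular,
$$[B]_i\ge\tfrac12[A]_i\qquad\text{whenever }\delta_{i1}\ne\{i\}.\tag{1}$$

**Assumption 1** ([1]). Links are reciprocal in both layers, and the graph of $B$ is strongly connected. Each component of layer 1 with two or more agents has an odd cycle, where a self-loop counts as one. If $A=I$, the graph of $B$ has an odd cycle.

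### 3.2. Agents' opinion dynamics

Starting from $\mathbf x(0)\in[0,1]^n$, the opinions follow $\mathbf x(t)=B\mathbf x(t-1)$ if $k\mid t$, and $\mathbf x(t)=A\mathbf x(t-1)$ otherwise. By [1, Lemma 1 and Proposition 1], Assumption 1 makes $C_k=BA^{k-1}$ primitive, and all opinions converge to
$$c_k=\pi_k^\top\mathbf x(0),$$
where $\pi_k>0$ is the stationary distribution of $C_k$.

The *stationary walker* $(X_s)$ starts from $X_0\sim\pi_k$. Its step from time $s$ follows $B$ if $k\mid s$, and $A$ otherwise. The law of $X_s$ has period $k$.

Parity alone can make $c_k$ oscillate. Let layer 1 be a balanced complete bipartite graph with one self-loop added. Let layer 2 be a spanning star, and let $\mathbf x(0)$ indicate the side containing its center. For $2\le k=o(n^2)$, the walker starts a period at the center, or uses the self-loop during it, with probability $o(1)$. Hence $c_k=c_k/2+o(1)$ for even $k$, and $c_k=\frac12+\frac12(1-c_k)+o(1)$ for odd $k$. So $c_k$ alternates between about $0$ and about $2/3$. The next definition removes this effect.

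**Definition 1.** A network and an initial profile have *$r$ reversals* if there are periods $k_0<\dots<k_r$ of the same parity at which $c_k$ lies alternately in $[0,1/3]$ and $[2/3,1]$, starting with either interval.

Since $|c_k-c_{k'}|\le\frac12\|\pi_k-\pi_{k'}\|_1$, this implies
$$r\le\tfrac32\sum_{k\ge1}\|\pi_{k+2}-\pi_k\|_1.\tag{2}$$

## 4. Prescribing the Consensus Value

The construction uses a path as a clock. If its agents have degree about $\sqrt K$, a walker that survives on the path for $K$ steps rarely backtracks, so its position records the elapsed time. Walkers that leave the path must rarely return within a period. This is achieved by attaching a clique of size about $K^{5/4}$ at each position.

**Theorem 1.** *Let $0<\varepsilon\le1/3$, let $K$ be sufficiently large in terms of $\varepsilon$, and let $b_{K+1},\dots,b_{2K}\in\{0,1\}$. There are a network satisfying Assumption 1, with $O(\varepsilon^{-3/4}K^{9/4})$ agents and connected layer 1, and a profile $\mathbf x(0)\in\{0,1\}^n$ such that*
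$$|c_k-b_k|\le\varepsilon\qquad(K<k\le2K).$$
*Only layer 2 depends on the prescribed bits.*

**Proof.** Put $D=2K$, $\Delta=\lceil9\sqrt{K/\varepsilon}\rceil$, $\eta=\Delta^{-2}$ and $m=\lceil3\sqrt{K\Delta^3}\rceil$. For large $K$,
$$20\eta D\le\frac\varepsilon2,\qquad\frac2m\le\eta,\qquad4\Delta\le m-1,\qquad\frac{4\Delta}{m(m-1)}\le\frac\eta D.\tag{3}$$

*Step 1 (the network).* There are two sides, $0$ and $1$, and a central agent $o$. Each side has levels $j=1,\dots,D$, and $o$ has level $D+1$. Level $j$ of a side consists of a set $Q_j$ of $m$ agents and two *track agents* $u_j,w_j$.

In layer 1, each $Q_j$ is a clique, and each side has the paths $u_1\cdots u_D$ and $w_1\cdots w_Do$. Each of $u_j,w_j$ is linked to as many agents of $Q_j$ as are needed to make its degree $\Delta$. We call these agents *doors* and choose them disjointly for $u_j$ and $w_j$.

Choose a *hub* $h_j\in Q_j$ that is not a door. The other clique agents are *ordinary*, and the ordinary agents of $Q_1$ form the *home* of their side.

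In layer 2, all of $Q_1$ is linked to $u_1$, and all of $Q_j$ is linked to $h_{j-1}$ for $j\ge2$. For $K<j\le2K$, the *rung* $u_jw_j$ is present on side $1-b_j$ only. The remaining agents have self-loops.

The network has $2D(m+2)+1$ agents and satisfies Assumption 1. Agents on side $b$ start with opinion $b$, and $o$ starts with opinion $0$. Fix $k\in(K,2K]$. Call side $1-b_k$ *open* and side $b_k$ *closed*.

*Step 2 (the homes carry almost all the weight).* Let $N_{\rm tr},N_{\rm do},N_o$ be the expected numbers of visits per period of the stationary walker to track agents, doors and $o$. At most one move per period uses layer 2. Counting arrivals gives
$$N_o\le\frac{N_{\rm tr}}\Delta,\qquad N_{\rm do}\le1+N_{\rm tr}+\frac{2k\Delta}{m-1},\qquad N_{\rm tr}\le1+\frac{2N_{\rm tr}}\Delta+N_o+\frac{N_{\rm do}}m.$$
By (3), $N_{\rm tr}\le2$ and $N_o\le2/\Delta$.

A layer-1 move from an agent other than $o$ ends at a non-ordinary agent with probability at most $2/\Delta$. The last move of a period is in layer 1, so the non-ordinary agents have $\pi_k$-weight at most $4/\Delta$.

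The expected change of level over a period is zero. Layer-1 moves contribute at most $2N_{\rm tr}/\Delta+N_o\le6/\Delta$, and layer-2 moves from non-ordinary agents contribute at most $4/\Delta$. A layer-2 move from a home keeps the level. From any other ordinary agent, the first move of the period uses layer 2 with probability $1/2$ and then lowers the level. These other ordinary agents therefore have weight at most $20/\Delta$. Thus the two homes together have weight at least $1-24/\Delta$.

*Step 3 (flow from the open side).* The walker leaves $o$ toward each side with equal probability, and $o$ separates the sides. Hence the expected number of moves per period from a side to $o$, or from $o$ to that side, equals $F=N_o/2$ for both sides.

From the open home at time $0$, the walker follows $u_1,\dots,u_k,w_k,\dots,w_D,o$ with probability $\frac14\Delta^{-D}$. Indeed, $D+1<2k$, so exactly two of these moves occur at activations. By periodicity,
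$$\pi_k(\text{open home})\le4F\Delta^D.\tag{4}$$

*Step 4 (flow from the closed side).* Represent time modulo $k$ by a phase $s\in\{1,\dots,k\}$, so that $B$ is used at phase $k$. The pair $(u_j,s)$ is *on schedule* if $s\equiv j\pmod k$. All other pairs with a track agent are *off schedule*.

For $x$ at level $j$, on the closed side or equal to $o$, let $\phi(x,s)=\Delta^j\psi(x,s)$. Here $\psi(o,s)=1$, and
$$\psi(x,s)=\begin{cases}9\eta(D+1-j)+\mathbb 1[\text{off schedule}],&x\text{ on a track},\\[2pt] \chi(s)+\frac2m\mathbb 1[x\text{ is a door}]+4\Delta\eta\,\mathbb 1[x\text{ is a hub},\ s=k],&x\in Q_j,\end{cases}$$
with $\chi(s)=\eta\big(4+\mathbb 1[s<k]+(k-s)/k\big)$. By (3), $\psi\le2$ on tracks, and $\psi\le7\eta$ on cliques except at hubs in phase $k$.

We claim that from any $x$ on the closed side,
$$\mathbb E[\text{next value of }\phi]\le\phi(x,s)+\tfrac92\eta D\Delta\,\mathbb 1[s=k].\tag{5}$$
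We check four cases, dividing all values by $\Delta^j$.

- *A layer-1 move from a track agent.* The forward move, if there is one, preserves the schedule status. In either case its contribution is at most $\psi(x,s)-9\eta$. The backward move contributes at most $2\eta$, and the doors contribute at most $7\eta$.
- *A layer-2 move from a track agent.* The only agent on schedule in phase $k$ is $u_k$, which has no layer-2 link on the closed side. So $(x,k)$ is off schedule. The move keeps the level and cannot increase $\psi$.
- *A move from a clique agent with $s<k$.* By (3), the expected next value is at most $\chi(s+1)+\eta/k+\eta\mathbb 1[s+1=k]+\frac2m\mathbb 1[x\text{ is a door}]$. The last three terms account for reaching a door, the hub and a track. The sum equals $\psi(x,s)$.
- *A move from a clique agent with $s=k$.* The layer-1 half contributes at most $3\eta+\frac1m\mathbb 1[x\text{ is a door}]$. Layer-2 moves into cliques contribute at most $7\eta/(2\Delta)$ from an ordinary agent, and at most $7\eta\Delta/2$ from a hub. These contributions total at most $\psi(x,k)$. A layer-2 move to $u_1$ arrives on schedule, where $\phi=9\eta D\Delta$, and is covered by the last term of (5).

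Now sum (5) over one period of the stationary walker. By periodicity, the terms for moves within the closed side cancel. Moves to and from $o$ leave
$$F\Delta^{D+1}\le2F\Delta^D+\tfrac92\eta D\Delta.$$
Hence $F\Delta^D\le5\eta D$. By (3) and (4), the open home has weight at most $\varepsilon/2$. By Step 2, the closed home has weight at least $1-\varepsilon$, and its initial opinion is $b_k$. ∎

## 5. Variation of the Consensus Weights

We express $\pi_k$ through spanning trees and show that the total tree weights are almost log-convex in $k$. Each edge of a tree can spoil log-convexity only in proportion to the number of agents it occupies, and different edges of a typical tree occupy different agents.

Until Theorem 2, $n$ is sufficiently large and $k$ is fixed, with
$$\Lambda=\ln n,\qquad n^{4/9}\Lambda^3\le k\le3n^4,\qquad q=\lceil k^{1/4}\rceil,\qquad z=2^{-1/k}.\tag{6}$$
All implied constants are absolute.

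### 5.1. Preliminaries

**Definition 2.** A non-negative function $f$ is *$\kappa$-regular at $t$* if
$$f(t-2)f(t+2)\ge e^{-\kappa}f(t)^2\qquad\text{and}\qquad f(t\pm2)\ge e^{-k\kappa}f(t).$$

**Lemma 1.** *At a fixed $t$, sums of $\kappa$-regular functions are $\kappa$-regular, and the parameters $\kappa$ add under products. If $f\ge g$, $g$ is $\kappa$-regular, and $g(t)\ge(1-\eta)f(t)$ with $0\le\eta\le1/2$, then $f$ is $(\kappa+4\eta)$-regular.*

**Proof.** The claim for sums follows from the Cauchy–Schwarz inequality, and the claim for products is immediate. For the last claim, use $1-\eta\ge e^{-2\eta}$. ∎

We work on the bipartite double cover of layer 1. Its vertex set is $\mathcal V\times\{0,1\}$, and $(i,0)$ is adjacent to $(j,1)$ when $j\in\delta_{i1}$. Identify $\mathcal V$ with $\mathcal V\times\{0\}$.

Let $d_u$ denote the degrees, let $P$ be the simple random walk on the cover, and let $S(u,v)=\sqrt{d_u/d_v}\,P(u,v)$. The matrix $S$ is symmetric with norm one. For even $s$, $P^s$ restricts to $A^s$ on $\mathcal V$. A component of the cover is *large* if it has at least $q$ vertices, and *small* otherwise.

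We use five known results.

**(F1)** [6, Theorem 1.3] For a symmetric non-negative matrix $S$ and positive integers $s\ge s_0$ of equal parity, $S^s(u,v)\ge S^{s_0}(u,v)^{s/s_0}$.

**(F2)** [12] On a connected graph with at least $q$ vertices, simple random walk visits $q$ distinct vertices in expected time $O(q^3)$.

**(F3)** [13, Lemma 1.9] Simple random walk on a connected graph with $m$ vertices has second-largest eigenvalue at most $1-m^{-3}$. Hence, for $x,y\in\mathcal V$ in a component of the cover with $m$ vertices, $P^s(x,y)$ has a positive limit along even $s$, with relative error at most $m^2e^{-s/m^3}$.

**(F4)** [7, Chapter 9] Consider the walks whose chronological loop erasure is a given self-avoiding path $\gamma$. Their generating function by length is that of $\gamma$, multiplied by one factor for each vertex of $\gamma$. This factor counts the closed walks at the vertex that avoid all previously listed vertices. The vertices may be listed in any order.

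**(F5)** (Matrix-tree and Markov chain tree theorems; see [14].) In a weighted directed graph, a *tree rooted at $i$* selects one outgoing edge at each other state, so that all states lead to $i$. Its weight is the product of its edge weights. The total weight of these trees is the determinant of the Laplacian with row and column $i$ deleted. If $W_i(k)$ is this total for $C_k$, then $\pi_k(i)=W_i(k)/\sum_jW_j(k)$.

For $u,v$ in one component, let $\tau_v$ be the hitting time of $v$, and define
$$H(u,v)=\mathbb E_uz^{\tau_v},\qquad G(u,v)=\sum_{s\ge0}z^sP^s(u,v),\qquad\operatorname{dist}(u,v)=-\tfrac12\log_n\big(H(u,v)H(v,u)\big).$$
Since $H(u,w)\ge H(u,v)H(v,w)$, the function $\operatorname{dist}$ is a metric. Adjacent vertices satisfy $H(u,v)\ge n^{-2}$, so they are at distance at most $2$.

We have $G(u,v)=H(u,v)G(v,v)$, $1\le G(v,v)\le2k$ and $d_uG(u,v)=d_vG(v,u)$. Therefore
$$n^{-3}\le H(u,v)\,n^{\operatorname{dist}(u,v)}\le n^3,\qquad G(u,v)\le n^5H(u,v).\tag{7}$$
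The *cell* $\mathcal N(v)$ is the closed ball of radius $8$ around $v$.

**Lemma 2.** *Let $v$ lie in a large component. Then $|\mathcal N(v)|\ge q$. If $\tilde P$ is a principal submatrix of $P$ whose index set contains $\mathcal N(v)$, then*
$$\tilde P^{2s}(v,v)\ge\frac{d_v}{2|\mathcal N(v)|^2}\qquad(s\le2k).$$

**Proof.** If $\operatorname{dist}(v,u)>6$, then $\mathbb P_v(\tau_u\le2k)\le4H(v,u)\le4n^{-3}$. So the walk stays in the ball $\mathcal B$ of radius $6$ for $2k$ steps with probability at least $3/4$. As $q^3=o(k)$, (F2) and Markov's inequality give $|\mathcal B|\ge q$.

All neighbors of $\mathcal B$ lie in $\mathcal N(v)$, so $\sum_{u\in\mathcal B}d_u\le|\mathcal N(v)|^2$. By reversibility and Cauchy–Schwarz,
$$\tilde P^{2s}(v,v)\ge d_v\sum_{u\in\mathcal B}\frac{\tilde P^s(v,u)^2}{d_u}\ge\frac{(3/4)^2d_v}{|\mathcal N(v)|^2}.\qquad∎$$

### 5.2. Transition probabilities of layer 1

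Given $x,y$ in one component, the *excess* of a vertex $u$ is $\operatorname{dist}(x,u)+\operatorname{dist}(u,y)-\operatorname{dist}(x,y)$. The *territory* $\mathcal T(x,y)$ is the set of vertices $u$ with excess at most $100$ and $\operatorname{dist}(u,y)\ge400$.

**Lemma 3.** *Let $t\in[k/2,k]$ be even. Let $x,y\in\mathcal V$ lie in the same large component, with $P^t(x,y)\ge n^{-50}H(x,y)$. Then $f(s)=P^s(x,y)$ is $\kappa$-regular at $t$ with*
$$\kappa=O\left(\frac{\Lambda^7}{k^2}\Big(1+\frac{|\mathcal T(x,y)|}q\Big)\right).$$

**Proof.** Write $\mathcal T=\mathcal T(x,y)$ and $L=\operatorname{dist}(x,y)$. We decompose $f$ into non-negative terms. By Lemma 1 and $k^{-2}\ge n^{-9}$, we may discard terms whose total value at $t$ is $O(n^{-11})f(t)$. By (7), it is enough that this value be $O(n^{-66})G(x,y)$.

*Step 1 (cells along a path).* Weight each walk of length $s$ by its probability times $z^s$. The walks from $x$ to $y$ through $u$ have total weight $H(x,u)G(u,y)$. By (7), this is at most $n^{-71}G(x,y)$ if $u$ has excess above $80$. Walks visiting any such vertex may thus be discarded.

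Call a self-avoiding path from $x$ to $y$ *straight* if it has no such vertex. A straight path exists, since the discarded walks do not account for all of $f(t)$.

Let $J=\max\{0,\lfloor(L-400)/30\rfloor\}$. On a straight path, choose for each $j=1,\dots,J$ an edge along which $\operatorname{dist}(\cdot,y)$ crosses $400+30j$. Let $v_j$ be an endpoint of this edge with the larger degree, and put $n_j=|\mathcal N(v_j)|$.

Vertices of $\mathcal N(v_j)$ have excess at most $96$, and their distance to $y$ is within $10$ of $400+30j$. These cells are therefore disjoint subsets of $\mathcal T$. By Lemma 2,
$$Jq\le\sum_jn_j\le|\mathcal T|,\qquad L=O(1+|\mathcal T|/q).\tag{8}$$

*Step 2 (the case $L\le k/\Lambda^2$).* Put $p=(L+\Lambda^3)/k$ and $\lambda=n^{-60p}$, so that $p\Lambda=o(1)$. Mark each interior time of a walk independently with probability $p$. The marks cut the walk into pieces. A piece of length $\ell$ from $u$ to $v$ is *slow* if $S^\ell(u,v)\ge\lambda^\ell$.

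Condition on the walk going from $x$ to $y$ in $t$ steps. With probability $1-O(n^{-15})$, there are at most $2pk$ pieces, each of length at most $20\Lambda/p$. Given the marks, a sequence $(u_j)$ of endpoints has probability
$$\prod_jS^{\ell_j}(u_{j-1},u_j)\big/S^t(x,y),$$
and $S^t(x,y)\ge n^{-54-L}$. There are at most $(2n)^{2pk}$ such sequences. Hence the product is at least $n^{-6pk}$, except with probability at most $n^{-pk}$.

Each factor of the product is at most one. So the pieces that are not slow have total length at most $k/10$, and the slow pieces have total length at least $2k/5$. Thus, with probability $1-O(n^{-15})$, the number $N$ of slow pieces satisfies
$$\frac{pk}{50\Lambda}\le N\le2pk.\tag{9}$$

By (F1), $\lambda^{-\ell}S^\ell(u,v)\mathbb 1[\text{slow}]$ does not decrease when $\ell\ge1$ is replaced by $\ell+2$. Taking increments gives
$$S^\ell(u,v)\mathbb 1[\text{slow}]=\sum_{r\ge0}g_{uv}(\ell-2r)\lambda^{2r},$$
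with $g_{uv}\ge0$ supported on the positive integers. We regard $2r$ as a delay of the piece.

A given marking of a walk of length $s$ into $h$ pieces has probability $p^{h-1}(1-p)^{s-h}$. Group the terms by $N$ and by the total length $s_0$ without delays. For $s\ge1$ we obtain
$$f(s)=\sum_{N,s_0}a(N,s_0)\binom{R+N-1}R\zeta^R,\qquad R=\frac{s-s_0}2,\quad\zeta=\lambda^2(1-p)^2,\tag{10}$$
where $a(N,s_0)\ge0$ and only integers $R\ge0$ occur. Discard the terms that violate (9).

Multiply a remaining term by $z^s$ and normalize it as a distribution in $s$. Then $R$ is a sum of $N$ independent geometric variables with ratio $\zeta z^2\ge e^{-121p\Lambda}$. Each of them is at least $r_0=\lfloor1/(200p\Lambda)\rfloor$ with probability at least $1/2$. By Hoeffding's inequality, $R<Nr_0/4$ has probability at most $e^{-N/8}=n^{-\omega(1)}$.

The normalizing constants sum to at most $G(x,y)$, and $z^t\ge1/2$. We may therefore keep only the terms with $R\ge Nr_0/4=\Omega(k/\Lambda^2)$ at $s=t$.

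For such a term, the values at $t+2$ and $t-2$, divided by the value at $t$, are
$$\zeta\,\frac{R+N}{R+1}\qquad\text{and}\qquad\zeta^{-1}\frac R{R+N-1}.$$
Each ratio is at least $e^{-O(p\Lambda^2)}$. Their product is $\big(1+\frac{N-1}{R(R+N)}\big)^{-1}\ge e^{-N/R^2}$. So the term is $O(p\Lambda^4/k)$-regular, and (8) gives the claim.

*Step 3 (the case $L>k/\Lambda^2$).* Now $J=\Omega(k/\Lambda^2)$. Write $f=\sum_\gamma f_\gamma$ according to the loop erasure, and discard the paths $\gamma$ that are not straight. For a straight $\gamma$, apply (F4) with $v_1,\dots,v_J$ listed first. This gives
$$z^sf_\gamma(s)=G_\gamma\,\mathbb P(T_0+T_1+\dots+T_J=s),\qquad\sum_\gamma G_\gamma\le G(x,y),$$
where the $T_j$ are independent and non-negative. For $j\ge1$,
$$\mathbb P(T_j=2r)=\frac{\mu_j(r)}{g_j},\qquad\mu_j(r)=z^{2r}P_j^{2r}(v_j,v_j),\qquad g_j=\sum_{r\ge0}\mu_j(r),$$
and $P_j$ is $P$ with $v_1,\dots,v_{j-1}$ deleted.

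By the spectral theorem, $\mu_j$ is non-increasing. The other endpoint of the edge chosen in Step 1 is not deleted and has degree at most $d_{v_j}$. Hence $\mu_j(1)\ge1/(2d_{v_j}^2)$. Summing the bound of Lemma 2 over $k<r\le2k$ gives
$$\alpha_j:=\mathbb P(T_j>k)\ge\frac{k\,d_{v_j}}{32\,n_j^2g_j}.\tag{11}$$

If $\sum_j\alpha_j\ge\Lambda^2$, the total length equals $t$ with probability at most $e^{-\Lambda^2}$, and we discard $\gamma$. Otherwise, by (8), at least $J/2$ indices satisfy
$$\alpha_j\le4\Lambda^2/J\qquad\text{and}\qquad n_j\le4|\mathcal T|/J.\tag{12}$$

For each $r\ge0$, extract the mass $\mu_j(2r+1)/g_j$ from both of the values $2r$ and $2r+1$ of $T_j/2$. This represents the law of $T_j/2$ as a mixture. With probability
$$\theta_j=\frac2{g_j}\sum_{r\text{ odd}}\mu_j(r)\ge\frac{g_j-1}{g_j},$$
the variable is an integer plus an independent fair bit.

If $g_j\ge2$, then $\theta_j\ge1/2$. If $g_j<2$, then $\theta_j\ge1/(2d_{v_j}^2)$, and for the indices in (12), inequality (11) gives $d_{v_j}=O\big(\Lambda^2|\mathcal T|^2/(kJ^3)\big)$. Put $\Theta=\sum_j\theta_j$ and $\xi=|\mathcal T|/k^{9/4}$. It follows that
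$$\frac1\Theta=O\left(\frac1J+\frac{\Lambda^4|\mathcal T|^4}{k^2J^7}\right)=O\left(\frac{\Lambda^2}k+\Lambda^{18}\xi^4\right).$$
By (6), $\xi\le2\Lambda^{-27/4}$, and by (8), $\xi=\Omega(1/(k\Lambda^2))$. Consequently,
$$\Theta=\Omega(\Lambda^9),\qquad\frac1\Theta+\frac1k=O(\Lambda^4\xi).\tag{13}$$

Condition on everything except the values of the fair bits. The total length is then $s_0+2R$, where $R$ is binomial with parameters $N$ and $1/2$. The number $N$ of bits is a sum of independent indicators with mean $\Theta$. By Chernoff's bound, $N\ge\Theta/2$ and $N/4\le R\le3N/4$ hold except with probability $n^{-\omega(1)}$. Discard the terms for which these conditions fail at $s=t$.

Each remaining term is a constant multiple of $z^{-s}\binom N{(s-s_0)/2}$. Its two ratios are
$$z^{-2}\frac{N-R}{R+1}\qquad\text{and}\qquad z^2\frac R{N-R+1}.$$
Both exceed $e^{-2}$, and their product is at least $e^{-8/N}$. By (13), the term is $O(\Lambda^4\xi)$-regular. Since $\xi=O(|\mathcal T|/(qk^2))$, the proof is complete. ∎

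Applying Lemma 3 to all $n-1$ edges of a tree would lose too much. The next lemma routes almost all transitions through a small number of auxiliary states.

**Lemma 4.** *There are an even $t_0=o(k)$ and non-negative matrices $U,Y,E$ with*
$$A^{t_0}=UY+E,$$
*such that $Y$ is stochastic and has $O(\Lambda^3n/q)$ rows, and every row of $E$ belonging to a large component has sum at most $n^{-300}$.*

**Proof.** Let $t_1=\lfloor k/\Lambda^2\rfloor$. By (F2), a walk in a large component visits $q$ vertices within $t_1$ steps with probability at least $0.9$. Form a set $\mathcal X$ by taking each vertex independently with probability $3\Lambda/q$. It misses a given set of $q$ vertices with probability at most $n^{-3}$. By Markov's inequality and a union bound, some $\mathcal X$ of size $O(\Lambda n/q)$ is hit within $t_1$ steps with probability at least $0.8$, from every start in a large component.

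Split the integers of each parity in $[t_1,2t_1]$ into $O(\Lambda)$ groups of diameter at most $t_1/(10\Lambda)$. Let $s_0$ be the least element of a group. If $P^{s_0}(v,y)\ge n^{-2}$, then $S^{s_0}(v,y)\ge n^{-3}$, and (F1) gives
$$P^s(v,y)\ge e^{-0.3}P^{s_0}(v,y)$$
for every $s$ in the group. These vertices $y$ carry mass at least $1-2/n$ under $P^{s_0}(v,\cdot)$.

Among the walks of length $2t_1$ from $\mathcal V$, classify those that hit $\mathcal X$ by time $t_1$ according to the first vertex hit and the group of the remaining time. The last inequality gives a rank-one lower bound for each class. Hence $A^{2t_1}=U_0Y_0+E_0$ with non-negative matrices, where $Y_0$ is stochastic with $O(\Lambda^2n/q)$ rows. On large components, the row sums of $E_0$ are at most $1-0.8e^{-0.3}(1-2/n)\le1/2$.

Since $E_0\le A^{2t_1}$, the matrix $E_0$ preserves components. With $h=\lceil300\log_2n\rceil$, the identity
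$$A^{2t_1h}=\sum_{j=0}^{h-1}\big(E_0^jU_0\big)\big(Y_0A^{2t_1(h-1-j)}\big)+E_0^h$$
proves the lemma. ∎

### 5.3. Spanning trees

Consider a Markov chain $M$ with at most $3n$ states and at most $n^4$ edges. Parallel edges are allowed, and the positive edge weights $w(e)$ leaving each state sum to one. Put
$$\delta=n^{-3},\qquad\Gamma(a,b)=\mathbb E_a(1-\delta)^{\tau_b},$$
so that $\Gamma(a,c)\ge\Gamma(a,b)\Gamma(b,c)$. An edge $e:a\to b$ *passes* a state $u$ if
$$w(e)\le n^{150}\,\Gamma(a,u)\Gamma(u,b)\qquad\text{and}\qquad w(e)\le n^{-200}\,\Gamma(a,u).\tag{14}$$

**Lemma 5.** *Suppose the trees rooted at $i$ have total weight $W>0$, and choose one with probability proportional to its weight. With probability at least $1-n^{-20}$:*

1. *no edge $e:a\to b$ of the tree has $w(e)\le n^{-40}\Gamma(a,b)$;*
2. *no state is passed by two edges of the tree.*

**Proof.** *Step 1 (shortcuts).* Add an edge $a\to b$ of weight $n^{-6}\Gamma(a,b)$, called a *shortcut*, for all $a\ne i$ and $b\ne a$. We claim that the total tree weight becomes at most $2W$.

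Add the shortcuts one state $a$ at a time. Let $h(b)$ be the probability of reaching $i$ before $a$, starting from $b$, for the chain with the current weights normalized. By (F5) and a Schur complement, the total tree weight equals $\sum_bw(a,b)h(b)$ times a determinant. Neither this determinant nor $h$ depends on the edges leaving $a$.

The shortcuts at any state have total weight at most $\delta$, so $h\ge(1-\delta)Mh$ away from $a$. Optional stopping for the chain $M$ gives, for $b\ne a$,
$$h(b)\,\mathbb E_a\big[(1-\delta)^{\tau_b};\ \tau_b<\tau_a^+\big]\le Mh(a),$$
where $\tau_a^+$ is the return time to $a$. Decomposing at the last visit to $a$ before $\tau_b$ then yields $\Gamma(a,b)h(b)\le\delta^{-1}Mh(a)$.

So the shortcuts at $a$ multiply the total weight by at most $1+3n^{-2}$. The claim follows from $(1+3n^{-2})^{3n}\le2$.

*Step 2 (one edge).* Replace an edge as in the first assertion by the parallel shortcut. This multiplies the weight of the tree by at least $n^{34}$. By Step 1, the edge belongs to the random tree with probability at most $2n^{-34}$.

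*Step 3 (two edges).* Fix a state $u$ and edges $e:a\to b$ and $e':a'\to b'$ that pass it, with $a\ne a'$. Consider a tree containing both edges, and follow its path from $u$ to $i$.

If this path avoids $a$, replace $e$ by the shortcut $a\to u$. The result is a tree whose weight is at least $n^{194}$ times larger. This case has probability at most $2n^{-194}$, and so does the case in which the path avoids $a'$.

Otherwise suppose, by symmetry, that the path meets $a$ before $a'$. Replace the edges leaving $u$ and $a'$ by the shortcuts $u\to b'$ and $a'\to u$. If $a\ne u$, also replace $e$ by the shortcut $a\to u$. The path from $b'$ to $i$ avoids $u,a,a'$, so the result is a tree. By (14) and $\Gamma(u,u)=1$, the product of the new weights is at least
$$n^{-18}\,\Gamma(a,u)\Gamma(a',u)\Gamma(u,b')\ge n^{32}w(e)w(e').$$
If $a=u$, the replacement is injective. If $a\ne u$, it forgets only the old edge leaving $u$, whose possible weights sum to at most one. Hence this case has probability at most $2n^{-32}$ for each order of $a$ and $a'$.

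A union bound over at most $n^4$ edges and $3n^9$ triples $(e,e',u)$ finishes the proof. ∎

**Proposition 1.** *Under Assumption 1 and (6), each function $W_i$ is $\kappa_k$-regular at $k$, where $\kappa_k=c\,\Lambda^{10}nk^{-9/4}$ and $c$ is an absolute constant.*

**Proof.** *Step 1 (an extended chain).* Take $t_0,U,Y,E$ from Lemma 4. Let $B'=B$ for odd $k$, and $B'=BA$ for even $k$. Then
$$C_k=B'(UY+E)A^t$$
for an even $t\in[k/2,k]$. Replacing $t$ by $t\pm2$ gives $C_{k\pm2}$.

The states of $M$ are $\mathcal V$, a copy $\mathcal V'$ of it, and the set $\mathcal Z$ of row indices of $Y$. Edges from $\mathcal V$ to $\mathcal V'$ have weights $B'$, and edges from $\mathcal V'$ to $\mathcal Z$ have weights $U$.

For $a\in\mathcal V'\cup\mathcal Z$, let $\sigma_a$ be the corresponding row of $E$ or $Y$. For $x,y\in\mathcal V$, add an edge $a\to y$ of weight $\sigma_a(x)A^t(x,y)$, called the *flight* $(a,x,y)$. Only the weights of flights depend on $t$.

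The block of $M$ on $\mathcal V'\cup\mathcal Z$ is nilpotent, and eliminating it gives $C_k$. By a Schur complement and (F5), the trees of $M$ rooted at $i\in\mathcal V$ have total weight $W_i(k)$. The same holds at $k\pm2$. We apply Lemma 5 at the value $t$, omitting edges of weight zero.

*Step 2 (comparison of $\Gamma$ and $H$).* We show that, for $x,v\in\mathcal V$ in the same large component and $a\in\mathcal V'\cup\mathcal Z$,
$$\min\{\Gamma(x,v),\Gamma(x',v')\}\ge n^{-5}H(x,v),\qquad\Gamma(a,v)\ge n^{-5}\sigma_a(x)H(x,v).\tag{15}$$

For the walk on the cover,
$$n^{-4n}\le H(x,v)\le\sum_{j\ge1}4^{1-j}\,\mathbb P_x(\tau_v\le2jk).$$
So some $j\le n^2$ satisfies $4^{-j}\mathbb P_x(\tau_v\le2jk)\ge H(x,v)/(8n^2)$. The time $\tau_v$ is even, and return probabilities at even times are at least $n^{-2}$. Hence $4^{-j}A^s(x,v)\ge H(x,v)/(8n^4)$ for all even $s\ge2jk$.

Observed on $\mathcal V$, or on $\mathcal V'$, the chain $M$ has a transition matrix that dominates $A^k/2$ on this component, by (1). Each observed transition takes at most three steps of $M$. Use $2j$ observed transitions, preceded by one flight when starting from $a$. Since $(1-\delta)^{6j+1}\ge1/2$, this proves (15).

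*Step 3 (disjoint territories).* Fix a tree with both properties in Lemma 5. Let $e=(a,x,y)$ be one of its flights, with $x,y$ in a large component. By (15) and the first property, the hypothesis of Lemma 3 holds.

For each vertex $u$ of the cover, fix $u^*\in\mathcal V$ equal or adjacent to $u$. If $u\in\mathcal T(x,y)$, then $u^*$ has excess at most $104$, and $\operatorname{dist}(u^*,y)\ge398$. Using $A^t(x,y)\le2H(x,y)$, (7) and (15), we get
$$w(e)\le\sigma_a(x)\,n^{108-\operatorname{dist}(x,u^*)-\operatorname{dist}(u^*,y)}\le n^{116-\operatorname{dist}(u^*,y)}\,\Gamma(a,u^*).$$
Also $\Gamma(u^*,y)\ge n^{-8-\operatorname{dist}(u^*,y)}$. Thus $e$ passes $u^*$. By the second property, these flights have disjoint territories, of total size at most $2n$.

*Step 4 (few flights).* At most $|\mathcal Z|=O(\Lambda^3n/q)$ flights of the tree leave $\mathcal Z$. Now let $e:v'\to y$ be a flight with $v$ in a large component, so that $w(e)\le n^{-300}$.

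For $u\in\mathcal N(v)$, put $\hat u=(u^*)'$. By (7) and (15), both $\Gamma(v',\hat u)$ and $\Gamma(\hat u,v')$ are at least $n^{-18}$. Therefore $w(e)\le n^{-200}\Gamma(v',\hat u)$, and
$$w(e)\le2\Gamma(v',y)\le2n^{36}\,\Gamma(v',\hat u)\Gamma(\hat u,y).$$
So $e$ passes $\hat u$. The cells $\mathcal N(v)$ belonging to different flights of this kind are thus disjoint. By Lemma 2, there are at most $2n/q$ such flights.

*Step 5 (summation).* By (F3), the weight of a flight in a small component is $n^{-\omega(1)}$-regular. By Lemmas 1 and 3 and Steps 3 and 4, the weight of our tree is $\kappa$-regular with
$$\kappa=O\left(\frac{\Lambda^7}{k^2}\cdot\frac{\Lambda^3n}q\right)=O(\Lambda^{10}nk^{-9/4}).$$
Such trees carry a fraction at least $1-n^{-20}$ of $W_i(k)$. Lemma 1 completes the proof. ∎

### 5.4. The number of reversals

**Theorem 2.** *Every network with $n$ agents that satisfies Assumption 1 has*
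$$\sum_{k\ge1}\|\pi_{k+2}-\pi_k\|_1=O(n^{4/9}\ln^5n),$$
*with an absolute implied constant.*

**Proof.** *Step 1 (short and long periods).* The periods below $K_0=\lceil n^{4/9}\Lambda^3\rceil$ contribute at most $2K_0$.

For $k\ge n^4$, (F3) shows that corresponding entries of $C_k$ and $C_{k+2}$ agree up to a factor $1+O(n^2e^{-k/(8n^3)})$. By (F5), $\|\pi_{k+2}-\pi_k\|_1=O(n^3e^{-k/(8n^3)})$. For large $n$, these periods therefore contribute $O(1)$. The same argument shows that the series converges for every fixed network, so the finitely many networks with small $n$ affect only the constant.

*Step 2 (intermediate periods).* Let $K_0\le K\le n^4$ and $K\le k<2K$. Put $W=\sum_iW_i$ and
$$\ell_k(i)=\ln\frac{W_i(k+2)}{W_i(k)},\qquad\ell_k=\ln\frac{W(k+2)}{W(k)}.$$
Proposition 1 gives $\ell_k(i)\le\ell_{k+2}(i)+\kappa_{k+2}$. Jensen's inequality gives $\sum_i\pi_{k+2}(i)\ell_{k+2}(i)\le\ell_{k+2}$. Hence the relative entropy satisfies
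$$\mathrm{KL}(\pi_{k+2}\,\|\,\pi_k)=\sum_i\pi_{k+2}(i)\ell_k(i)-\ell_k\le\ell_{k+2}-\ell_k+\kappa_{k+2}.$$

The right side telescopes when summed over $K\le k<2K$. The four boundary terms are $O(K\kappa_K)$, by the second inequality in Definition 2. So the relative entropies sum to $O(K\kappa_K)$. By the inequalities of Pinsker and Cauchy–Schwarz,
$$\sum_{K\le k<2K}\|\pi_{k+2}-\pi_k\|_1=O\big(K\sqrt{\kappa_K}\big)=O\big(\Lambda^5n^{1/2}K^{-1/8}\big).$$
Summing over $K=K_0,2K_0,4K_0,\dots$ up to $n^4$ gives $O(\Lambda^5n^{1/2-1/18})=O(\Lambda^5n^{4/9})$. ∎

**Corollary 1.** *Consider networks satisfying Assumption 1, with initial opinions in $[0,1]$.*

1. *The largest number of reversals with at most $n$ agents is $\Omega(n^{4/9})$ and $O(n^{4/9}\ln^5n)$.*
2. *In the worst case over binary sequences of length $K$, the number of agents needed to realize the sequence within error $1/3$ on some $K$ consecutive periods is $K^{9/4+o(1)}$.*

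**Proof.** Realizing the sequence $0,0,1,1,0,0,1,1,\dots$ of length $K$ forces at least $\lfloor K/2\rfloor-1$ reversals. Theorem 1 with $\varepsilon=1/3$ gives the lower bound in the first assertion and the upper bound in the second. The other two bounds follow from (2) and Theorem 2. ∎

## 6. Conclusions

Under Assumption 1, the activation period can select the consensus in an arbitrary binary pattern over a range of order $n^{4/9}$ periods. Among periods of one parity, no network has more reversals than this, up to a factor $O(\ln^5n)$. The same balance produces the exponent in both bounds. A path keeps accurate time only if its agents have large degrees, and large degrees require large neighborhoods to hold the walkers that leave the path.

We have not determined whether a logarithmic factor is necessary. The construction also uses unbounded degrees and has no self-loops in layer 1. It would be interesting to find the exponent when the degrees in layer 1 are bounded, or when every agent gives weight to its own opinion.
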